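# A connectivity threshold for single-move labeled token routing

Claude

*Autonomous unpublished manuscript*

## Abstract

In Single-Move Labeled Token Routing, $k$ tokens stand on the sources of a graph, and each must be moved once, along a path free of other tokens, to a target compatible with its source. A solution requires a perfect matching of compatible pairs. We ask how many pairs must be incompatible before the existence of such a matching stops being sufficient, and we show that vertex connectivity governs the answer.

Suppose that no vertex is both a source and a target, and that the graph is $\kappa$-connected, where $\kappa$ exceeds an absolute constant. We prove that if at most $(1-\kappa^{-1/15})\kappa(k-\kappa)$ pairs are incompatible, then a solution exists if and only if a compatible perfect matching does. The number of tokens may be arbitrarily large compared with $\kappa$. For $k\ge2\kappa$ the bound is asymptotically tight, since the equivalence can fail with $\kappa(k-\kappa)$ incompatible pairs. For all fixed $\kappa$ and $\alpha>0$, the problem is NP-complete with at most $(\kappa+\alpha)k$ incompatible pairs.

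Under the same two assumptions, the targets of any $(1-o(1))\kappa$ tokens can be prescribed when the other tokens are interchangeable. We also obtain an asymptotically tight threshold when sources and targets overlap, provided that sufficiently many targets are initially empty.

## 1 Introduction

An array of neutral atoms is assembled by carrying atoms, one at a time, through empty optical traps. Since every transfer risks losing the atom, it is desirable to move each atom only once. When two species are present, a trap may accept only one of them [16]. Bousquet, El Sabeh, Mouawad, and Nishimura [2] model this task as Single-Move Labeled Token Routing. The traps are the vertices of a graph, the atoms are tokens on source vertices, and labels specify which sources may be matched with which targets.

An instance can fail for two reasons. The labels may admit no matching of the sources to the targets, which is easy to test. Alternatively, matchings may exist, but the tokens obstruct one another under each of them. If all pairs are compatible and the graph is connected, the second kind of failure never occurs [3].

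**Trading incompatibility for connectivity.** This paper asks how stable that fact is. *On a $\kappa$-connected graph, how many source-target pairs can be made incompatible before the graph itself becomes an obstacle?*

Connectivity clearly helps when there are at most $\kappa$ tokens, because the tokens at rest cannot disconnect the graph. We are interested in the opposite situation, in which $\kappa$ is a constant and half of the vertices may hold tokens. Most tokens may then be unable to reach most targets at first, and every move fills a vertex permanently. We show that, for large $\kappa$ and disjoint sources and targets, the graph nevertheless tolerates almost $\kappa$ incompatible pairs per token, distributed in any way. With slightly more than $\kappa$ per token, the problem is NP-complete.

Section 2 reviews earlier work, Section 3 states the results, and Section 4 fixes notation. The negative results are proved in Section 5 and the positive results in Section 6. Section 7 lists open problems.

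## 2 Related work

Călinescu, Dumitrescu, and Pach [3] proved that interchangeable tokens on a connected graph can always be rearranged with at most one move each. When every token has its own target, the problem is NP-complete [9, 10], and Geft [8] proved hardness for two colors on subdivided stars and on trees of maximum degree three. Bousquet et al. [2] introduced arbitrary compatibility relations. They gave algorithms for paths, for few tokens, and for trees in which few paths of compatible pairs share a vertex. Our positive results concern a different range, with any number of tokens and graphs of unbounded treewidth. We know of no earlier connectivity condition for this problem that is independent of the number of tokens and permits incompatible pairs.

Connectivity conditions are known for related problems. If tokens may move repeatedly, then every arrangement is reachable on a 2-connected graph that is not a cycle and has two empty vertices [12]. Every $10r$-connected graph has disjoint paths joining any $r$ disjoint pairs of vertices [17]. In our setting such paths may be covered with other tokens, which cannot step aside temporarily.

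We use several existing ideas. An empty connected region adjacent to all endpoints makes sequential motion easy, and this underlies well-formed infrastructures and well-connected sets in robotics [4, 11]. There the region is available from the start, whereas we must create it by legal moves and fill it again at the end. Setting aside a few pairs so that any completion succeeds follows the pattern of the absorbing method [15].

Lemma 11 adapts the layered sampling argument of Censor-Hillel, Ghaffari, and Kuhn [5], who showed that a random vertex subset of a highly connected graph is connected. That conclusion requires the connectivity to grow with the size of the graph, so we prove a local version that does not depend on the size. We also use standard bounds on dominating sets [1, 7] and sparse connectivity certificates [14].

## 3 Our contributions

We write $k$ for the number of tokens of an instance $I=(G,S,T,L)$ and $\operatorname{inc}(I)$ for the number of incompatible pairs in $S\times T$. The instance is *disjoint* if $S\cap T=\emptyset$. Throughout, $\kappa_0$ is a sufficiently large absolute constant and
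$$\varepsilon=\kappa^{-1/15}.$$
We have not optimized either quantity. In particular, the positive results do not cover planar graphs or grids.

Our main result says that, below a threshold, feasibility is a bipartite matching problem.

**Theorem 1.** *Let $I$ be a disjoint instance on a $\kappa$-connected graph, where $\kappa\ge\kappa_0$, and suppose that*
$$\operatorname{inc}(I)\le(1-\varepsilon)\,\kappa(k-\kappa).$$
*Then $I$ is a yes-instance if and only if it has a compatible matching. In that case a solution can be constructed in expected polynomial time.*

For $k\ge2\kappa$, the bound is optimal up to the factor $1-\varepsilon$.

**Theorem 2.** *For all $\kappa\ge1$ and $k\ge2\kappa$, there is a disjoint no-instance $I$ with $k$ tokens on a $\kappa$-connected graph that has a compatible matching and satisfies $\operatorname{inc}(I)=\kappa(k-\kappa)$.*

The complexity changes at asymptotically the same point. Fix $\kappa\ge\kappa_0$, and consider disjoint instances on $\kappa$-connected graphs with $\operatorname{inc}(I)\le(1-2\varepsilon)\kappa k$. They can be decided in polynomial time: Theorem 1 applies if $k\ge\kappa/\varepsilon$, and otherwise we use the algorithm of [2] for a bounded number of tokens. A small increase in the number of incompatible pairs makes the problem hard.

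**Theorem 3.** *For all fixed $\kappa\ge1$ and $\alpha>0$, Single-Move Labeled Token Routing is NP-complete on disjoint instances on $\kappa$-connected graphs that have a compatible matching and satisfy $\operatorname{inc}(I)\le(\kappa+\alpha)k$.*

The proof of Theorem 1 also settles two natural special cases asymptotically. The first includes mixtures in which one species is rare.

**Theorem 4.** *Let $I$ be a disjoint instance on a $\kappa$-connected graph, where $\kappa\ge\kappa_0$.*

1. *Let $M_0$ be a set of at most $(1-\varepsilon)\kappa$ disjoint compatible pairs. If every other source is compatible with every other target, then some solution uses all pairs of $M_0$.*
2. *If $k\ge2\kappa$ and every source and every target belongs to at most $(1-\varepsilon)\kappa$ incompatible pairs, then $I$ is a yes-instance.*

*Both statements become false if $(1-\varepsilon)\kappa$ is replaced by $\kappa$.*

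Finally, we allow sources and targets to overlap. Tokens cannot exchange places cyclically, even on a complete graph, so the matching must now be *acyclic* in the sense of Section 4. Below the corresponding threshold, this is the only new condition.

**Theorem 5.** *Let $I$ be an instance on a $\kappa$-connected graph, where $\kappa\ge\kappa_0$, and let $h=|T\setminus S|$. Suppose that $h\ge\max\{\varepsilon k,\kappa^2\}$ and $\operatorname{inc}(I)\le(1-\varepsilon)\kappa h$. Then $I$ is a yes-instance if and only if it has an acyclic compatible matching. The statement becomes false if $(1-\varepsilon)\kappa h$ is replaced by $\kappa h$.*

## 4 Preliminaries

### 4.1 Graph terminology

Graphs are finite, simple, and undirected, and $n$ denotes the number of vertices. A graph is *$\kappa$-connected* if it has more than $\kappa$ vertices and stays connected whenever fewer than $\kappa$ vertices are deleted. We write $N[X]$ for the set $X$ together with its neighbors. We use the theorems of Menger, Hall, and Kőnig in their standard forms [13].

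A *corridor* is a vertex set $C$ such that $G[C]$ is connected and every vertex of $G$ has a neighbor in $C$.

### 4.2 Instances, moves, and solutions

We follow [2]. An instance consists of a graph $G$, sets $S$ and $T$ of $k$ *sources* and $k$ *targets*, and a labeling $L$ that gives a set of labels to each source and each target. A vertex of $S\cap T$ has two roles, which are treated separately. Vertices outside $S\cup T$ are *ordinary*, and we call the vertices of $T\setminus S$ *holes*.

A source and a target are *compatible* if they share a label. Using one label per compatible pair realizes any relation, so we specify the relation directly. A *partial matching* is a set of compatible pairs with distinct sources and distinct targets. It is a *compatible matching* if it has $k$ pairs.

Each source initially holds a token. A *move* carries a token along a path, its *route*, that contains no other token. The route may be a single vertex. A *solution* moves every token exactly once, to its partner in some compatible matching. The problem asks whether a solution exists, and it lies in NP [2].

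When a corridor is unoccupied, any token can be moved to any unoccupied vertex.

### 4.3 Acyclic matchings, reversal, and contraction

An ordering of a partial matching is *proper* if, whenever the target of a pair $p$ is the source of another pair $q$, the pair $q$ precedes $p$. A partial matching is *acyclic* if it has a proper ordering. In a disjoint instance every ordering is proper.

**Observation 6.** *The matching of a solution is acyclic. If $G$ is $\kappa$-connected and $k\le\kappa$, then every acyclic compatible matching is the matching of a solution.*

*Proof.* A vertex must be vacated before it is refilled, so the order of the moves is proper. Conversely, follow a proper ordering. When a token is due to move, no other token is on its target, and the other $k-1<\kappa$ tokens do not disconnect $G$. ∎

The *reverse instance* exchanges the roles of $S$ and $T$. Every move can be undone along the same route, so a sequence of moves in the reverse instance can be run backward in the original one.

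Following Cooper et al. [6], the *contracted graph* has vertex set $S\cup T$, and two vertices are adjacent in it if $G$ joins them by a path whose internal vertices are all ordinary.

**Observation 7.** *If $G$ is $\kappa$-connected and $k>\kappa$, then the contracted graph is $\kappa$-connected. Every solution on it yields a solution on $G$ with the same matching.*

*Proof.* For $X\subseteq S\cup T$, a path of $G-X$ between two vertices of $S\cup T$ becomes a path of the contracted graph when its ordinary vertices are omitted. This proves the first claim. A route in the contracted graph expands to a walk in $G$ whose additional vertices are never occupied, and this walk contains a route. ∎

## 5 Negative results at the threshold

### 5.1 Instances without a first move

Suppose that $V(G)=S\cup T$, that $S$ is a clique with more than $\kappa$ vertices, and that the holes are pairwise nonadjacent and each have at least $\kappa$ neighbors. Then $G$ is $\kappa$-connected. Only the holes are initially unoccupied, so the first nontrivial move of a solution follows a single edge from a source to a hole.

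*Proof of Theorem 2.* Partition $S$ into $S_1,S_2$ and $T$ into $T_1,T_2$, with $|S_1|=|T_1|=\kappa$. Make $S$ a clique, join $S_1$ completely to $T_2$, and join $S_2$ completely to $T_1$. Since $k\ge2\kappa$, the graph has the form described above.

Let the incompatible pairs be those of $S_1\times T_2$. There are $\kappa(k-\kappa)$ of them. The compatible matchings are exactly those that match $S_1$ with $T_1$ and $S_2$ with $T_2$. None contains an adjacent pair, so no solution exists. ∎

Taking $M_0$ to be any matching of $S_1$ with $T_1$ shows that Theorem 4(1) fails for $\kappa$ pairs.

For the other tightness claims, let $k\ge h>\kappa$. Make $S$ a clique, and join $S\setminus T$ to $T\setminus S$, both of size $h$, by a $\kappa$-regular bipartite graph. Let the incompatible pairs be the $\kappa h$ edges of this bipartite graph. Again no solution exists. However, the bipartite complement is regular of positive degree and so has a perfect matching. Matching each vertex of $S\cap T$ with itself extends it to an acyclic compatible matching. This proves the last sentence of Theorem 5. With $h=k$, it shows that Theorem 4(2) fails for $\kappa$.

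### 5.2 Hardness with few incompatible pairs per token

We reduce from 3-SAT. As in the reduction of Geft and Halperin [9], one token crosses a chain of variable and clause gadgets. We connect the gadgets by the occurrence edges of [2]. To obtain high connectivity, we add $\kappa$ tokens on vertices adjacent to almost everything, and we prevent these tokens from leaving until the chain has been crossed.

**Construction.** Let $\varphi$ have variables $x_1,\dots,x_\nu$, clauses $C_1,\dots,C_\mu$, and $N$ occurrences of literals. We write $\mathrm s(z)$ and $\mathrm t(z)$ for the source and the intended target of a token $z$.

- **Chain.** Create ordinary vertices $g_0,\dots,g_{\nu+\mu}$ and a token $c$. Join $\mathrm s(c)$ to $g_0$ and $\mathrm t(c)$ to $g_{\nu+\mu}$.
- **Occurrences.** For each occurrence $o$, create a token $b_o$ and the *occurrence edge* $\mathrm s(b_o)\mathrm t(b_o)$.
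- **Variable gadgets.** Join $g_{i-1}$ to $g_i$ by two paths, each with one new ordinary vertex. The *true path* also contains $\mathrm s(b_o)$ for every negative occurrence $o$ of $x_i$, and the *false path* contains $\mathrm s(b_o)$ for every positive one.
- **Clause gadgets.** For each occurrence $o$ in $C_j$, add the path $g_{\nu+j-1},\mathrm t(b_o),g_{\nu+j}$.
- **Padding.** Add $\lceil1/\alpha\rceil(N+1)(N+\kappa)$ new sources and equally many new targets.
- **Hubs.** Create tokens $u_1,\dots,u_\kappa$. Join $\mathrm s(u_i)$ to every other vertex except $\mathrm t(u_i)$, and join $\mathrm t(u_i)$ to $\mathrm s(c)$.
- **Compatibility.** A hub source is compatible only with its intended target. The sources of $c$ and of the tokens $b_o$ are compatible only with their intended targets and the padding targets. Padding sources are compatible with all targets.

*Proof of Theorem 3.* The instance is disjoint, has polynomial size, and has a compatible matching. It has $\kappa(k-1)+(N+1)(N+\kappa)\le(\kappa+\alpha)k$ incompatible pairs.

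After fewer than $\kappa$ vertices are deleted, some $\mathrm s(u_i)$ remains. It is adjacent to every other remaining vertex except $\mathrm t(u_i)$, and one of the $\kappa$ neighbors of $\mathrm t(u_i)$ also remains. Hence the graph is $\kappa$-connected. We show that $\varphi$ is satisfiable if and only if a solution exists.

($\Rightarrow$) Given a satisfying assignment, move $b_o$ along its occurrence edge for every false occurrence $o$. Move $c$ along the chain, using the path of the assigned value in each variable gadget and the path of a true occurrence in each clause gadget. Then move the remaining tokens $b_o$. Finally, move the hub tokens through $\mathrm s(c)$ and the padding tokens through $\mathrm s(u_1)$.

($\Leftarrow$) The first hub token to move needs an unoccupied neighbor of its target, and this can only be $\mathrm s(c)$. All hub sources are therefore occupied up to and including the move of $c$. They cut off every padding vertex, so until then only $c$ and tokens $b_o$ move, each to its intended target.

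When $c$ moves, exactly one end of each occurrence edge is thus occupied. Its route avoids these edges and follows the chain. Assign the variables according to the paths it takes. In each clause gadget the route contains some $\mathrm t(b_o)$. Then $\mathrm s(b_o)$ is occupied and lies off the route, so $o$ is true. ∎

## 6 Positive results below the threshold

The plan is to choose a small set $A$ containing a corridor and to move the tokens of $A$ to holes outside $A$. Most other tokens then travel through the corridor. At the end, the targets in $A$ are filled by running the same procedure backward.

The difficult step is to empty $A$. Each hole $t$ has its own set $B_t$ of sources that it cannot accept, and $B_t$ may have almost $\kappa$ elements. We overcome this at two scales. A random part of $A$ lets most holes $t$ reach a large region while avoiding $B_t$. Once an empty region touches many available holes, it can be stopped only by sources that all of them reject. Such sources are rare, and a second part of $A$ bypasses them.

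### 6.1 Small connected sets

In this subsection $G$ is $\kappa$-connected, $\lambda$ is an integer with $3\le\lambda\le\kappa$, and $d=n(1+\ln\lambda)/\lambda$. The first two lemmas are standard [1, 7].

**Lemma 8.** *Every set $Y\subseteq V(G)$ has a subset $D$ with $|D|\le d$ such that every vertex with at least $\lambda$ neighbors in $Y$ has a neighbor in $D$.*

*Proof.* Select each vertex of $Y$ independently with probability $(\ln\lambda)/\lambda$. For each vertex whose requirement is not met, add one of its neighbors in $Y$. The expected size is at most $n(\ln\lambda)/\lambda+n/\lambda$. ∎

**Lemma 9.** *If $|X|\le\kappa-\lambda$, then $G$ has a corridor of size at most $3d$ that avoids $X$.*

*Proof.* Apply Lemma 8 with $Y=V(G)\setminus X$. Every vertex has a neighbor in the resulting set, and $G-X$ is connected. As long as the set is disconnected, two of its components are therefore joined in $G-X$ by a path with at most two internal vertices. Adding these vertices reduces the number of components. ∎

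A small set cannot in general stay connected under every deletion of $\kappa-\lambda$ vertices. We need less: both the deleted vertices and the vertices to be connected will come from a small set known in advance.

**Lemma 10.** *Every nonempty set $Q\subseteq V(G)$ is contained in a set $A_Q$ of size at most $3d+5\kappa(|Q|-1)+1$ with the following property. For every $B\subseteq Q$ with $|B|\le\kappa-\lambda$, any two vertices of $Q\setminus B$ are joined by a path in $G[A_Q\setminus B]$.*

*Proof.* Obtain $D$ from Lemma 8 with $Y=V(G)\setminus Q$. A *link* is a path with at most two internal vertices, none of them in $Q$. Let $\Gamma$ be the graph on $Q\cup D$ in which two vertices are adjacent if a link joins them. Let $\Gamma'$ be the graph on $Q$ in which two vertices are adjacent if $\Gamma$ joins them by a path with all internal vertices in $D$.

Fix $B$ as in the statement. A vertex with no neighbor in $D$ has more than $\kappa-\lambda$ neighbors in $Q$. Hence every vertex has a neighbor in $(Q\cup D)\setminus B$. For $v\notin Q$ let $f(v)$ be such a neighbor, and for $v\in Q\setminus B$ let $f(v)=v$. If $uv$ is an edge of $G-B$, then $f(u)$ and $f(v)$ are equal or joined by a link. Since $G-B$ is connected, any two vertices of $Q\setminus B$ are connected in $\Gamma-B$, and therefore in $\Gamma'-B$.

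Next we find a spanning subgraph $\Gamma''$ of $\Gamma'$ with at most $\kappa(|Q|-1)$ edges that retains this property for all $B$. If $|Q|\le\kappa$, take $\Gamma'$ itself. Otherwise $\Gamma'$ is $(\kappa-\lambda+1)$-connected. We then use the fact that every $j$-connected graph on $N$ vertices has a $j$-connected spanning subgraph with at most $j(N-1)$ edges [14].

Start with $Q\cup D$. Choose a spanning tree in each component of $\Gamma[D]$, and add the internal vertices of one link for each tree edge. This adds at most $2|D|$ vertices. For each edge of $\Gamma''$, choose a corresponding path in $\Gamma$, and add the internal vertices of links for its first and last edges. This adds at most four vertices per edge.

The resulting set $A_Q$ has the stated size. The ends of each edge of $\Gamma''$ are joined in $G[A_Q]$ by a path with no internal vertex in $Q$, which proves the lemma. ∎

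### 6.2 Local growth in a random set

**Lemma 11.** *Let $H$ be a $\lambda$-connected graph, let $z\in V(H)$, and let $\ell\ge1$. Let $W=W_1\cup\dots\cup W_\ell$, where each vertex is put into each $W_j$ independently with probability $q$. For every vertex $v$, with probability at least*
$$1-(\lambda2^\ell)^\ell e^{-\lambda q^2},$$
*the paths from $v$ whose internal vertices lie in $W$ reach $z$ or reach at least $2^\ell$ vertices.*

*Proof.* Let $K_j(v)$ be the vertex set of the component containing $v$ in $H[\{v\}\cup W_1\cup\dots\cup W_j]$. Call $v$ *$j$-finished* if $z\in N[K_j(v)]$ or $|N[K_j(v)]|\ge2^\ell$. Call it *$j$-good* if it is $j$-finished or $|K_j(v)|\ge2^j$. An $\ell$-good vertex satisfies the conclusion.

Let $p_j$ be the maximum, over all $v$, of the probability that $v$ is not $j$-good. Then $p_0=0$, and it suffices to prove
$$p_{j+1}\le\lambda2^\ell p_j+e^{-\lambda q^2}.\tag{1}$$

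Fix $v$. We may assume that it is neither $z$ nor adjacent to $z$. Before sampling, fix $\lambda$ internally disjoint paths from $v$ to $z$. Let $Y$ consist of the first $2^\ell$ vertices of each path, or all its vertices if it is shorter. With probability at least $1-\lambda2^\ell p_j$, every vertex of $Y$ is $j$-good. Condition on an outcome of $W_1,\dots,W_j$ for which this holds. If $v$ is $j$-finished, it is also $(j+1)$-good, so assume that it is not. Then $|K_j(v)|\ge2^j$.

On each fixed path, let $y$ be the first vertex outside $N[K_j(v)]$, and let $x$ be its predecessor. Since $v$ is not $j$-finished, $y$ exists and lies in $Y$. Also $x\ne v$. The $\lambda$ sets $\{x,y\}\setminus\{z\}$ are therefore disjoint. With probability at least $1-(1-q^2)^\lambda\ge1-e^{-\lambda q^2}$, one of them is contained in $W_{j+1}$.

Consider such a set. If $y=z$, then $v$ is $(j+1)$-finished. Otherwise $K_{j+1}(v)$ contains both $K_j(v)$ and $K_j(y)$. These two sets are disjoint, because $y$ is not adjacent to $K_j(v)$ and every vertex of $W_1\cup\dots\cup W_j$ adjacent to $K_j(v)$ already belongs to it. If $y$ is $j$-finished, then $v$ is $(j+1)$-finished. If not, then $|K_{j+1}(v)|\ge2^{j+1}$. This proves (1). ∎

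### 6.3 Emptying a small set

From now on $G$ is $\kappa$-connected and $\kappa\ge\kappa_0$. By Observations 6 and 7, we may assume that $k>\kappa$ and $V(G)=S\cup T$, so that $n\le2k$. Put
$$\delta=\kappa^{-1/7},\qquad\lambda=\lfloor\delta\kappa/2\rfloor.$$
Asymptotic notation refers to $\kappa\to\infty$ and is uniform over instances. In particular, $\delta=o(\varepsilon^2)$ and $d=O(k\kappa^{-6/7}\log\kappa)$.

Some pairs will be fixed in advance. Let $M_0$ be a partial matching with source set $S_0$ and target set $T_0$. The other sources and targets are *free*. For a free hole $t$, define
$$B_t=S_0\cup\{s\in S: s\text{ is incompatible with }t\}.$$
We call $M_0$ *harmless* if the following conditions hold.

- **(H1)** At least $\delta k$ free holes $t$ satisfy $|B_t|\le(1-\delta)\kappa$.
- **(H2)** Every free source is compatible with at least $\delta k$ free holes.

**Lemma 12.** *If $M_0$ is harmless, then there is a vertex set $A^+$ of size $o(\delta^2k)$ with the following property. For every $A\supseteq A^+$ with $|A|\le\delta^2k/10$, some sequence of moves from the initial configuration takes the tokens on the free sources in $A$ to compatible free holes outside $A$. Each of these tokens moves once, and no other token moves.*

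*Proof.* Let $U$ be the set of free holes $t$ with $|B_t|\le(1-\delta)\kappa$, and fix $z\in U$.

**The random part.** Sample $W\subseteq V(G)$ as in Lemma 11, with $q=\kappa^{-1/3}$ and $\ell=\lceil5\log_2\kappa\rceil$. Independently, put each vertex into a set $R$ with probability $\kappa^{-4}$. Call $t\in U$ *anchored* if $G-B_t$ has a path from $t$ to $R\cup\{z\}$ whose internal vertices lie in $W$.

The graph $G-B_t$ is $\lambda$-connected, and it contains $t$ and $z$ because $B_t\subseteq S$. By Lemma 11, the probability that $t$ is not anchored is at most
$$(\lambda2^\ell)^\ell e^{-\lambda q^2}+(1-\kappa^{-4})^{\kappa^5}\le\exp\!\big(O(\log^2\kappa)-\Omega(\kappa^{4/21})\big)+e^{-\kappa}\le\frac1\kappa.$$
By Markov's inequality, with probability at least $1/4$ the following hold simultaneously: $|W|\le8\ell qk$, $|R|\le8k/\kappa^4$, and at most $4k/\kappa$ vertices of $U$ are not anchored. Fix such an outcome.

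**The deterministic part.** Call a source *heavy* if it lies in $B_t$ for more than $\kappa^3$ vertices $t\in U$. There are at most $k/\kappa^2$ heavy sources. Let $Q$ consist of the heavy sources, $R$, and $z$, and obtain $A_Q$ from Lemma 10.

Let $B^*$ be the set of sources that lie in $B_t$ for at least $(1-\delta/2)|U|$ vertices $t\in U$. Double counting gives
$$|B^*|\le\frac{1-\delta}{1-\delta/2}\,\kappa\le\kappa-\lambda.$$
By Lemma 9, there is a corridor $C$ of size at most $3d$ that avoids $B^*$. Set $A^+=W\cup A_Q\cup C$. Its size is $O(k\kappa^{-1/3}\log\kappa)=o(\delta^2k)$.

**The moves.** Given $A$, repeat the following step for as long as possible: move a token from a free source in $A$ to a compatible unoccupied free hole outside $A$. No token moves twice, and no move ends in $A$. We show that when the process stops, every free source in $A$ has been vacated.

Let $F$ be the set of anchored vertices of $U$ that lie outside $A$ and are unoccupied at the end. At most $|A|$ moves were made, so
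$$|U\setminus F|\le2|A|+4k/\kappa.$$
A *clearing* is a component of the subgraph induced by the unoccupied vertices of $A$. The *border* $\partial Z$ of a clearing $Z$ is the set of occupied vertices of $A$ adjacent to $Z$. Each of these is a source holding its original token. Since no further step is possible,
$$\text{if }t\in F\text{ has a neighbor in }Z,\text{ then }\partial Z\subseteq B_t.\tag{2}$$

**Every vertex of $F$ is adjacent to a clearing that meets $R\cup\{z\}$.** Let $t\in F$, and follow a path witnessing that $t$ is anchored. All its vertices other than $t$ lie in $A\setminus B_t$. If any were occupied, the token on the first such vertex could be moved to $t$. Hence they all lie in one clearing, which meets $R\cup\{z\}$. *Assign* $t$ to this clearing.

**One clearing receives almost all of $U$.** The vertex $z$ is a hole in $A$, so it belongs to a clearing $Z_0$. Suppose that more than $\kappa^3$ vertices are assigned to a clearing $Z$. By (2), every vertex of $\partial Z$ is heavy and $|\partial Z|\le\kappa-\lambda$. The clearing $Z$ contains a vertex of $Q$. Lemma 10, with $B=\partial Z$, joins this vertex to $z$ within $A\setminus\partial Z$. Such a path cannot leave $Z$, so $Z=Z_0$.

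Every other clearing with an assigned vertex meets $R$ and has at most $\kappa^3$ assigned vertices. The number of vertices of $U$ not assigned to $Z_0$ is therefore at most
$$2|A|+\frac{4k}{\kappa}+\kappa^3|R|\le\frac{\delta^2k}{5}+\frac{12k}{\kappa}\le\frac\delta2|U|.$$
By (2), this implies $\partial Z_0\subseteq B^*$.

**The corridor is empty.** The set $C$ is connected, lies in $A\setminus B^*$, and contains a neighbor of $z$. Hence $C\subseteq Z_0$. Suppose that a free source in $A$ is still occupied. By (H2), it is compatible with at least $\delta k>2|A|$ free holes, so one of them is unoccupied and outside $A$. Its token can reach that hole through $C$, a contradiction. ∎

### 6.4 Completing the solution

We now apply Lemma 12 from both ends, with the same set $A$. The two applications do not compete. One uses sources inside $A$ and targets outside $A$, and the other does the opposite.

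**Lemma 13.** *Let $M_0$ be an acyclic partial matching that is harmless both in $I$ and, with its pairs reversed, in the reverse instance. Suppose that $O=(S_0\cup T_0)\cap S\cap T$ has size at most $\delta^2k/20$. Then $M_0$ can be extended by at most $\delta^2k/5$ pairs to a partial matching $M_1$ with the following properties.*

1. *Each vertex of $S\cap T$ is used by $M_1$ in both of its roles or in neither.*
2. *If $M_2$ is an acyclic partial matching that uses exactly the sources and targets unused by $M_1$, then $M_1\cup M_2$ is the matching of a solution.*

*Proof.* By (H1), $|M_0|\le(1-\delta)\kappa$. Cut a proper ordering of $M_0$ into $O(1/\delta)$ consecutive batches of at most $\lambda$ pairs, using one empty batch if $M_0=\emptyset$. Let $X_j$ consist of the targets of batches $1,\dots,j$ and the sources of batches $j,j+1,\dots$. Then $|X_j|\le|M_0|+\lambda\le\kappa-\lambda$. By Lemma 9, there is a corridor $C_j$ of size at most $3d$ that avoids $X_j$. These corridors have total size $O(d/\delta)=o(\delta^2k)$.

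Let $A^+$ and $A^-$ be the sets given by Lemma 12 for $I$ and for the reverse instance. Put
$$A=A^+\cup A^-\cup O\cup\bigcup_jC_j,$$
so that $|A|\le\delta^2k/10$. Lemma 12 gives a sequence of moves whose pairs, $M^+$, match the free sources in $A$ with free targets in $T\setminus(S\cup A)$. In the reverse instance it gives a sequence whose reversed pairs, $M^-$, match free sources in $S\setminus(T\cup A)$ with the free targets in $A$.

The set $M_1=M_0\cup M^+\cup M^-$ is a partial matching with at most $2|A|$ additional pairs. It uses every source and every target in $A$. It uses no vertex of $(S\cap T)\setminus A$, since $O\subseteq A$. This proves the first property.

Given $M_2$, we move the tokens in four stages.

1. Execute the sequence for $M^+$. Afterward, the occupied vertices of $A$ all lie in $S_0\subseteq X_1$, so $C_1$ is empty.
2. Move the pairs of $M_2$ through $C_1$ in a proper order. Their ends lie outside $A$, so $C_1$ stays empty. By the first property, a target of $M_2$ that is also a source is a source of $M_2$. It is therefore vacated in time, unless it is matched with itself, in which case the move is trivial.
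3. Move the pairs of $M_0$ in the chosen order, using $C_j$ for batch $j$. During this batch, the only tokens in $A$ are tokens of $M_0$, and these stand in $X_j$. Thus $C_j$ is empty. A target of $M_0$ that is also a free source lies in $O$ and was vacated in stage 1. A target that lies in $S_0$ is handled by the proper order.
4. The occupied vertices are now the sources of $M^-$ and the targets of all other pairs. This is exactly the configuration at the end of the sequence obtained in the reverse instance. Run that sequence backward.

Every token moves once, to its partner in $M_1\cup M_2$. ∎

### 6.5 Disjoint instances

Let $I$ be disjoint, and put $\gamma=\varepsilon/3$. For a partial matching $M_0$ with $r$ pairs, write $m=k-r$. A *gap* consists of a nonempty set $X$ of free sources and a nonempty set $Y$ of free targets with no compatible pair between them. Its *size* is $|X|+|Y|$.

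**Lemma 14.** *Suppose that $r\le(1-\gamma)\kappa$, that every gap has size at most $m-\gamma k$, and that at most $((1-\gamma)\kappa-r)m$ pairs of a free source and a free target are incompatible. Then some solution uses all pairs of $M_0$.*

*Proof.* We have $m>\gamma k$. The average of $|B_t|$ over the free targets is at most $(1-\gamma)\kappa$. By Markov's inequality, at least $\gamma m/2\ge\gamma^2k/2$ of them satisfy $|B_t|\le(1-\gamma/2)\kappa$. Since $\delta=o(\gamma^2)$, condition (H1) holds.

A free source is either compatible with all $m$ free targets or forms a gap with the free targets incompatible with it. In both cases it is compatible with more than $\gamma k$ of them, so (H2) holds. The hypotheses are symmetric under reversal, and $O=\emptyset$, so Lemma 13 applies.

The matching $M_1$ leaves $m'>m-\gamma k$ sources and equally many targets. If these had no perfect matching of compatible pairs, Hall's theorem would give a gap of size greater than $m'$. Hence the required matching $M_2$ exists. ∎

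*Proof of Theorem 4.* In the first statement there are no gaps and no incompatible free pairs, so Lemma 14 applies. For the second, take $M_0=\emptyset$. Each side of a gap has at most $(1-\varepsilon)\kappa$ vertices, so its size is at most $(1-\varepsilon)k$. Moreover, $\operatorname{inc}(I)\le(1-\varepsilon)\kappa k$, and Lemma 14 applies again. Tightness was shown in Section 5.1. ∎

For Theorem 1, we remove large gaps by fixing pairs. Each fixed pair accounts for many incompatible pairs, so few need to be fixed.

*Proof of Theorem 1.* A compatible matching is clearly necessary. Let $M$ be one, and put
$$\rho=\lfloor(1-\gamma)\kappa\rfloor,\qquad w=(1-\gamma)(k-\kappa).$$
Then $k-\rho-\gamma k\ge w$ and
$$\rho w\ge(1-2\gamma)(1-\gamma)\kappa(k-\kappa)>\operatorname{inc}(I).$$

Starting from the empty set, we maintain a set $M_0\subseteq M$ of $r\le\rho$ pairs such that at least $rw$ incompatible pairs have their source in $S_0$ or their target in $T_0$. Write $a=\rho-r$. By the invariant, fewer than $aw$ incompatible pairs have both ends free.

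Suppose that some gap $(X,Y)$ has size greater than $m-\gamma k$. By symmetry, assume that $x=|X|$ is at most $y=|Y|$. We have
$$x+y-a>k-\rho-\gamma k\ge w.$$
If $x\ge a$, then $(x-a)(y-a)\ge0$ gives $xy\ge a(x+y-a)\ge aw$, which is impossible. Thus $x<a$, and consequently $y>w$. Add to $M_0$ the $x$ pairs of $M$ whose sources lie in $X$. The $xy\ge xw$ incompatible pairs of the gap show that the invariant is preserved.

When this process stops, every gap has size at most $m-\gamma k$. Since $w\le m$, at most $(\rho-r)m$ incompatible pairs have both ends free. Lemma 14 gives a solution.

**Running time.** A largest gap is found by computing, for each incompatible free pair, a largest independent set containing that pair in the bipartite graph of compatible free pairs. This takes polynomial time by Kőnig's theorem. The set of Lemma 8 is found by conditional expectations, and the sparse subgraph in Lemma 10 by the algorithm of [14]. The sampling in Lemma 12 succeeds with probability at least $1/4$, and success can be checked in polynomial time. All other steps are graph searches and bipartite matching computations. ∎

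### 6.6 Overlapping sources and targets

*Proof of Theorem 5.* Necessity is Observation 6, and tightness was shown in Section 5.1. Let $M$ be an acyclic compatible matching, and put $\beta=\varepsilon/4$. The assumptions on $h$ give $\kappa=o(\beta h)$ and $\delta k=o(\beta h)$. The *load* of a source or target is the number of incompatible pairs to which it belongs in that role.

**Fixing pairs.** Call a source or target *rigid* if its load is at least $(1-\beta)h$. There are at most $\kappa$ rigid sources and at most $\kappa$ rigid targets. Let $M_0$ consist of the $r\le2\kappa$ pairs of $M$ with a rigid member. It is acyclic because $M$ is.

Each rigid source or target belongs to at least $(1-\beta)h-\kappa\ge(1-2\beta)h$ incompatible pairs whose other member is not rigid. Hence at least $r(1-2\beta)h$ incompatible pairs have an end that is not free. There are at least $h-2\kappa\ge(1-2\beta)h$ free holes, so the average of $|B_t|$ over them is at most
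$$r+\frac{(1-4\beta)\kappa h-r(1-2\beta)h}{(1-2\beta)h}\le(1-2\beta)\kappa.$$
By Markov's inequality, at least a $\beta$ fraction of the free holes satisfy $|B_t|\le(1-\beta)\kappa$. This gives (H1). A free source is not rigid, so it is compatible with at least $\beta h-2\kappa$ free holes. This gives (H2).

Since $|S\setminus T|=h$, the same argument applies in the reverse instance. Moreover, $|O|\le4\kappa\le\delta^2k/20$ because $k\ge\kappa^2$. Lemma 13 therefore gives a partial matching $M_1$ with $o(\beta h)$ pairs.

**Matching the rest.** By the first property in Lemma 13, the unused sources and targets are $P\cup K$ and $U\cup K$, respectively, where $P\subseteq S\setminus T$, $U\subseteq T\setminus S$, and $K\subseteq S\cap T$. We have $|P|=|U|=(1-o(1))h$. Every unused source is compatible with at least $\beta h/2$ vertices of $U$, and every unused target with at least $\beta h/2$ vertices of $P$. We construct $M_2$ in three steps.

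1. At most $8\kappa=o(\beta h)$ unused sources and targets have load greater than $h/4$. Greedily match each such source into $U$, and then each such target that is still unmatched into $P$.
2. Write $K=\{v_1,v_2,\dots\}$. For $i=1,2,\dots$, if $v_i$ is unmatched as a source, match it with a compatible unmatched target in $U\cup\{v_1,\dots,v_{i-1}\}$. At least $|U|-8\kappa>h/4$ of these targets are unmatched, so this is possible.
3. The remaining sources lie in $P$, and there are at least $|P|-8\kappa>h/2$ of them. Equally many targets remain, and all remaining loads are at most $h/4$. Hall's theorem matches them.

To order $M_2$ properly, list first the pairs whose target lies in $U$. Then list the pairs with both ends in $K$, by increasing index of their source, and finally the remaining pairs. Thus $M_2$ is acyclic, and Lemma 13 gives a solution. ∎

## 7 Conclusion and open problems

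For disjoint instances with $k\ge2\kappa$ tokens on $\kappa$-connected graphs, the least number of incompatible pairs in a no-instance that has a compatible matching is $(1-o(1))\kappa(k-\kappa)$ as $\kappa\to\infty$. For each large fixed $\kappa$, the problem passes from polynomial time to NP-completeness at $(1+o(1))\kappa$ incompatible pairs per token.

The error term cannot be removed. Let $p\ge1$ and $k=\kappa(p+1)$, and arrange the sources in layers $S_0,\dots,S_p$ of size $\kappa$, with consecutive layers completely joined. Attach a set $T_2$ of $p+\kappa-1$ targets to all of $S_p$, and the set $T_1$ of remaining targets to all of $S_0$. Let the incompatible pairs be $S_0\times T_1$. The graph is $\kappa$-connected, and a compatible matching exists. Before any token of $S_0$ can move, a token from each other layer must have moved into $T_2$, which leaves too few targets for $S_0$. This no-instance has only $(\kappa-1)(k-\kappa)+\kappa$ incompatible pairs. The best value of $\varepsilon$ in Theorem 1 therefore lies between $1/\kappa$ and $\kappa^{-1/15}$, and its order is open.

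Some lower bound on $\kappa$ is also needed. Consider a long cycle on which sources and targets alternate. The first route longer than one edge would pass through a vacated source and both its neighbors, although one of those neighbors received that source's token. Every move therefore follows a single edge, and making one source incompatible with its two neighbors produces a no-instance. What is the least connectivity at which, for some $c>0$, a compatible matching suffices in all disjoint instances with at most $ck$ incompatible pairs?

Finally, we do not know whether the threshold of Theorem 5 persists when there are far fewer than $\varepsilon k$ holes.
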